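# LARGE DEVIATIONS OF THE DUALITY GAP IN THE MULTIDIMENSIONAL KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

We study the duality gap of the zero-one knapsack problem with $n$ variables, a fixed number of constraints, independent uniform $[0,1]$ coefficients, and capacities $\beta_i n$ with fixed $0<\beta_i<1/2$. Dyer and Frieze bounded the probability that the gap exceeds $t\log^2 n/n$ by a quantity geometric in $t$. We show that both tails at this scale are powers of $n$, up to a factor $n^{o(1)}$, and we find the exponents explicitly. We also show that the upper tail is $n^{-\Theta(t\log t)}$ from a large constant $t$ up to gaps of small constant size. The constant in this exponent is determined when $t\to\infty$ and $t=n^{o(1)}$.

**1. Introduction.** Our subject is the integer program IP:

$$\text{Maximise }\sum_{j=1}^n p_jx_j\quad\text{subject to}\quad\sum_{j=1}^n w_jx_j\le b,\qquad x_1,\dots,x_n\in\{0,1\},\tag{1.1}$$

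where $w_j,b\in\mathbb R^m$. Its relaxation LP allows $0\le x_j\le1$, and the two optimal values are $V_{\rm IP}$ and $V_{\rm LP}$. We use the random model of Dyer and Frieze [7]. The items $(w_j,p_j)$ are independent and uniform in $[0,1]^{m+1}$, and

$$b=\beta n,\qquad \beta\in(0,1/2)^m.\tag{1.2}$$

Throughout, $m$ and $\beta$ are fixed, $n\to\infty$, and $L=\log n$.

For $m=1$, Lueker [13] showed that the expected gap is $O(L^2/n)$; see also Goldberg and Marchetti-Spaccamela [10]. The main theorem of [7] extends this to fixed $m$ by proving, for some constants $a_2>0$ and $0<a_3<1$, that

$$\Pr(V_{\rm LP}-V_{\rm IP}\ge ta_2L^2/n)\le(1-a_3)^t\tag{1.3}$$

for positive integers $t\le-3L/\log(1-a_3)$. For fixed $t$ this bound does not tend to zero, and it never falls appreciably below $n^{-3}$.

Interest in such tail bounds was renewed when Dey, Dubey and Molinaro [5] used (1.3) to bound the size of branch-and-bound trees. Borst, Dadush, Huiberts and Tiwari [2] proved a geometric tail bound for Gaussian data, and Dey, Molinaro and Xu [6] carried the argument of [7] over to two-stage programs. The strongest tail estimate known to us is that of Borst, Dadush and Mikulincer [3]. For centred and discrete packing models they show that the gap is $O(L^2/n)$ with probability $1-n^{-{\rm poly}(m)}$. All of these are upper bounds on the upper tail. We know of no earlier determination of the rate of decay of either tail, even for $m=1$.

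The answer is expressed through the limiting dual problem (compare [15]). For a uniform item $(w,p)$ and $u\ge0$, put

$$\Phi(u)=\beta\cdot u+E(p-u\cdot w)_+ .$$

This function is strictly convex. It has a unique minimiser $u^*\ge0$, and $u^*\ne0$ because $\beta_i<1/2$. Let

$$J=\{i:u_i^*>0\},\qquad J_0=\{i:u_i^*=0,\ \partial_i\Phi(u^*)=0\},$$

$$\kappa_-=|J|,\qquad \kappa_+=|J|+\tfrac12|J_0|.$$

Thus $J$ consists of the constraints that bind in the limit, and $J_0$ of those on the verge of binding. Let $\rho$ be the volume of $D=\{w\in(0,1)^m:u^*\cdot w<1\}$, and normalise the gap as

$$\Delta=2\rho n\,(V_{\rm LP}-V_{\rm IP}).$$

Finally define

$$F(\lambda)=\int_0^\infty\bigl(1-(1+e^{-z})^{-\lambda}\bigr)\,dz,\qquad a(\lambda)=F(\lambda)/\lambda,\qquad a(0)=\pi^2/12,$$

$$I_\kappa(t)=\max_{\lambda\ge-1}\ \lambda\Bigl(2\sqrt{t\,a(\lambda)}-\kappa\Bigr).\tag{1.4}$$

The function $I_\kappa$ vanishes only at $t_\kappa=3\kappa^2/\pi^2$. Our first theorem gives the exact exponent of each tail.

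THEOREM 1.1. *Let $m$, $\beta\in(0,1/2)^m$ and $t>0$ be fixed.*

(a) *If $t\ge t_{\kappa_+}$, then $\Pr(\Delta\ge tL^2)=n^{-I_{\kappa_+}(t)+o(1)}$.*

(b) *If $t\le t_{\kappa_-}$, then $\Pr(\Delta\le tL^2)=n^{-I_{\kappa_-}(t)+o(1)}$.*

Suppose $J_0=\emptyset$. Then the theorem says that $\Delta/L^2$ satisfies a large deviation principle with speed $\log n$ and rate function $I_{|J|}$. This covers equal capacities, where $|J|=m$ by symmetry. It also covers almost every $\beta$, since for $i\in J_0$ the value of $\beta_i$ is determined by the $\beta_l$ with $l\in J$. When $m=1$ we have $\kappa_\pm=1$ and $\rho=\min\{1,\sqrt{6\beta}\}$.

Our second theorem follows the upper tail as $t$ grows.

THEOREM 1.2. *Let $m$ and $\beta\in(0,1/2)^m$ be fixed.*

(a) *There are $t_0,c,C>0$, depending only on $m$ and $\beta$, such that for large $n$ and all $t_0\le t\le cn/L^2$,*

$$n^{-Ct\log t}\le\Pr(\Delta\ge tL^2)\le n^{-ct\log t}.$$

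(b) *If $t\to\infty$ and $t=n^{o(1)}$, then $\Pr(\Delta\ge tL^2)=n^{-(1+o(1))\,t\log t/\kappa_+}$.*

So the right side of (1.3) can be replaced by $n^{-\Theta(t\log t)}$ for large $t$, and by nothing smaller. The gap never exceeds $m$, so the range in (a) is complete up to a constant factor. Integrating (a) recovers the bound of [7] on the mean. We do not determine the constant in the exponent when $t$ is a power of $n$.

As in [7], [10] and [13], we repair the LP solution using items of small reduced cost, and we count the cheap repairs with a generating function, as is done in [2]. Treating different repairs as nearly independent trials is the random energy heuristic (see [16]). The fractional moment used for the lower tail is Gallager's device [9].

The main new step is Lemma 3.2. It bounds the cost of a repair by an explicit sum of independent gamma variables, with no exceptional event of its own. Its proof follows the growth in volume of a set of approximable targets. That idea is due to Lueker [14] (see also [4], and [1] for the multidimensional problem), and the averaging over translations goes back to Erdős and Rényi [8]. What we add is a way of choosing items under which every failure becomes a waiting time in a Poisson process.

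**2. Preliminaries.** This section replaces the items near the LP hyperplane by a Poisson process. The letters $c,C$ denote positive constants that depend only on $m$ and $\beta$ and may change from line to line. We take $n$ large, write $|\cdot|$ also for volume, and put $\beta_{\min}=\min_i\beta_i$. We fix a level $G$ with

$$L\le G\le c_0n,\qquad\text{and put}\qquad g=G/(2\rho n).$$

The small constant $c_0$ will be decreased finitely many times.

With probability one, LP has unique nondegenerate primal and dual optima $x^0$ and $u$. Write $\bar p_j=p_j-u\cdot w_j$. There is then a set $A$ of rows and a set $S$ of columns, both of the same size $k$, with the following properties.

- The rows in $A$ are tight and have $u_i>0$. The other rows are slack and have $u_i=0$.
- For $j\in S$ we have $\bar p_j=0$ and $0<x_j^0<1$.
- For $j\notin S$ we have $\bar p_j\neq0$, and $x^0_j$ is the indicator of $\bar p_j>0$.

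Conversely, these conditions imply optimality. Let $W$ be the $m\times k$ matrix with columns $w_j$, $j\in S$. Let $W_A$ be its nonsingular submatrix of rows in $A$, and let $x=(x_j^0)_{j\in S}$. We call $\mathcal B=(A,u,W)$ the *frame*. A frame is *typical* if

$$J\subseteq A\subseteq J\cup J_0\quad\text{and}\quad|u-u^*|\le C_0\sqrt{G/n},$$

where $C_0$ is the constant supplied by the next lemma. Since $\beta\cdot u^*\le\Phi(0)=1/2$, we may assume that typical frames have $\beta\cdot u\le1$, and that $u_i\ge u_i^*/2$ for $i\in J$.

LEMMA 2.1. *The frame of LP is typical with probability at least $1-Ce^{-G}$.*

PROOF. Since $b\cdot u\le V_{\rm LP}\le n$, we have $\beta\cdot u\le1$. Let

$$\Psi(u)=E\bigl[w\,\mathbf 1(p>u\cdot w)\bigr]=\beta-\nabla\Phi(u).$$

This map is Lipschitz. The Hessian $E[ww^{\mathsf T}\mathbf 1(u\cdot w<1)]$ of $\Phi$ has eigenvalues at least $c$ on $\{u\ge0:\beta\cdot u\le1\}$.

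Take a grid of mesh $1/n$ covering this set. By Hoeffding's inequality [11], each coordinate of $n^{-1}\sum_jw_j\mathbf 1(p_j>u'\cdot w_j)$ is within $\sqrt{(m+1)G/n}$ of its mean at every grid point $u'$, except with probability $Cn^me^{-2(m+1)G}\le Ce^{-G}$. These sums are monotone in $u'$, so the estimate extends between grid points with a larger constant. Hence the normalised slack $\zeta=\beta-n^{-1}\sum_jw_jx_j^0$ satisfies

$$|\zeta-\nabla\Phi(u)|\le C\sqrt{G/n}.$$

Both $\zeta$ and $\nabla\Phi(u^*)$ are nonnegative, and $\zeta\cdot u=\nabla\Phi(u^*)\cdot u^*=0$. Therefore $(\zeta-\nabla\Phi(u^*))\cdot(u-u^*)\le0$, and

$$c|u-u^*|^2\le(\nabla\Phi(u)-\nabla\Phi(u^*))\cdot(u-u^*)\le(\nabla\Phi(u)-\zeta)\cdot(u-u^*).$$

This bounds $|u-u^*|$. For small $c_0$ it follows that $u_i>0$ on $J$, and that $\zeta_i>0$ outside $J\cup J_0$. ∎

To each $j\notin S$ we attach a *cost* and a *vector*,

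$$\tau_j=2\rho n|\bar p_j|,\qquad v_j=\begin{cases}w_j&\text{if }\bar p_j<0,\\-w_j&\text{if }\bar p_j>0.\end{cases}$$

Sums over a set $T$ are written $\tau(T)$ and $v(T)$. The *core* is the set of points $(\tau_j,v_j)$ with $\tau_j\le G$. Let $\mathcal N$ be the number of its subsets $T$, the empty set included, that have $\tau(T)\le G$.

Every zero-one vector arises from $x^0$ by flipping a set $T$ of variables outside $S$ and giving values $\xi\in\{0,1\}^k$ to those in $S$. Its slack is the slack of $x^0$ plus $W(x-\xi)-v(T)$. Its objective value falls short of $V_{\rm LP}$ by $(2\rho n)^{-1}$ times

$$\tau(T)+2\rho n\,u\cdot\bigl(W(x-\xi)-v(T)\bigr).\tag{2.1}$$

Let $\Pi_u=\prod_i[0,\min\{1,1/(nu_i)\}]$, where $1/0=\infty$. We define two events in terms of the frame, $x$ and the core.

- $\mathcal E_{\rm suf}$: some $T$ has $\tau(T)\le G-3m$ and $Wx-v(T)\in\Pi_u$.
- $\mathcal E_{\rm nec}$: some $T$ and $\xi$ have $\tau(T)\le G$ and $0\le(W(x-\xi)-v(T))_i\le G/(2\rho nu_i)$ for all $i\in A$.

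By (2.1), and since $\rho\le 1$,

$$\mathcal E_{\rm suf}\subseteq\{\Delta<G\}\subseteq\{\Delta\le G\}\subseteq\mathcal E_{\rm nec}.\tag{2.2}$$

For typical frames,

$$|\Pi_u|\ge c\max\{n^{-m},\,G^{-m/2}n^{-\kappa_+}\},\qquad\text{and}\quad|\Pi_u|\ge cn^{-\kappa_-}\ \text{ if }A=J.\tag{2.3}$$

LEMMA 2.2. *For a given frame and core, the set of $x\in(0,1)^k$ for which $\mathcal E_{\rm nec}$ holds has volume at most*

$$C\,\mathcal N\,|\det W_A|^{-1}\prod_{i\in A}\min\{1,G/(nu_i)\}.$$

PROOF. There are at most $2^m\mathcal N$ pairs $(T,\xi)$. Each confines $W_Ax$ to a box with sides at most $\min\{m,G/(2\rho nu_i)\}$. ∎

Next we consider the items lying above the core, that is, in the convex set

$$\mathcal K=\{(w,p)\in[0,1]^{m+1}:p>u\cdot w+g\}.$$

If $\beta\cdot u\le1$ and $g\le1/4$, this set contains $\mathcal K_0=[0,\beta_{\min}/4]^m\times(1/2,1]$.

LEMMA 2.3. *Under these two conditions, let $Y'$ be the sum of the $w$-parts of $n_1\ge1$ independent uniform points of $\mathcal K$, and let $f$ be its density.*

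(a) *Any $k$ coordinates of $Y'$ have joint density at most $Cn_1^{-k/2}$.*

(b) *If $|y-EY'|\le c\sqrt{n_1}$, then $f(y)\ge cn_1^{-m/2}$.*

(c) *If $|y-EY'|\le cn_1$, then $f(y)\ge cn_1^{-m/2}e^{-C|y-EY'|}$.*

PROOF. Marginals and convolutions of logconcave densities are logconcave. We use the following fact [12, Theorem 5.14]. A logconcave density with mean zero and identity covariance is bounded above everywhere, and bounded below on the ball of radius $1/9$ about the origin, by positive constants depending only on the dimension. Since $\mathcal K\supseteq\mathcal K_0$, the covariance of one summand has eigenvalues in $[c,C]$. This gives (a) and (b).

By (b) with $n_1=1$, the density of one summand is at least $c$ on a ball of fixed radius $2r$ about its mean $\bar w$. So for $|e|=r$ it is at least a constant times the uniform density on the ball of radius $r$ about $\bar w+e$. Convolve, and apply the quoted fact to the sum of $n_1$ uniform points of that ball. This gives

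$$f(n_1\bar w+n_1e)\ge e^{-Cn_1}\,cn_1^{-m/2}.$$

Now (c) follows from logconcavity along the segment from $n_1\bar w$ to $n_1\bar w+n_1e$. ∎

Given a frame, let $\Omega_u$ be the set of possible core points:

$$\Omega_u=\Bigl\{(\tau,w):0\le u\cdot w-\frac{\tau}{2\rho n}\le1\Bigr\}\cup\Bigl\{(\tau,-w):u\cdot w+\frac{\tau}{2\rho n}\le1\Bigr\},$$

where $0\le\tau\le G$ and $w\in[0,1]^m$. Let $P_{\mathcal B}$ denote probability in the following model. The frame $\mathcal B$ is fixed, $x$ is uniform on $(0,1)^k$, and the core is an independent Poisson process on $\Omega_u$ with intensity $\iota=(n-k)/(2\rho n)$. For typical frames this process has two properties.

(P1) Its costs can be embedded in a Poisson process on $[0,\infty)$ of constant rate $\varrho=1+C\sqrt{G/n}$. Indeed, each section of $\Omega_u$ has volume at most $2\rho+C\sqrt{G/n}$.

(P2) If $D'\subset D$ is compact and $G/n$ is small enough in terms of $D'$, then $\Omega_u\supseteq[0,G]\times(D'\cup-D')$.

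For lower bounds we use special frames. Let $A$ be $J$ or $J\cup J_0$. Call $(A,u,W)$ *central* if

$$\alpha n^{-1/2}\le u_i-u_i^*\le2\alpha n^{-1/2}\quad(i\in A),$$

the entries of $W$ lie in $[0,\beta_{\min}/2]$, and $|\det W_A|\ge c_1$. The constant $c_1>0$ is small enough that these $W$ have positive measure, and the constant $\alpha>0$ is chosen in the next proof. Central frames are typical.

LEMMA 2.4. *Let $\mathcal E$ be an event determined by the frame, $x$ and the core.*

(a) $\displaystyle\Pr(\mathcal E)\le Ce^{-G}+CG^{m/2}\sup_{\mathcal B\text{ typical}}|\det W_A|\,P_{\mathcal B}(\mathcal E).$

(b) *If $G\le n^{1/4}$, then for either choice of $A$,*

$$\Pr(\mathcal E)\ge c\inf_{\mathcal B\text{ central}}P_{\mathcal B}(\mathcal E)-e^{-n^{1/3}}.$$

(c) $\Pr(\Delta>G)\ge e^{-CG}$.

PROOF. Fix a frame, and let $\Pr'$ refer to $n'=n-k$ further independent uniform items. Define their reduced costs and their core using $u$. Let $Y$ be the sum of the $w_j$ with $\bar p_j>0$, and put $x=W_A^{-1}(b-Y)_A$. The frame is optimal precisely on the event

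$$\mathcal O=\{x\in(0,1)^k,\ \ (Y+Wx)_i<b_i\text{ for }i\notin A\}.$$

The profits of the basic items are $W_A^{\mathsf T}u_A$. Changing variables from these profits to $u_A$ gives

$$\Pr(\mathcal E)=\sum_A\binom nk\iint|\det W_A|\;{\Pr}'(\mathcal O\cap\mathcal E)\,dW\,du_A.\tag{2.4}$$

The integral is over $u_A>0$ and over matrices whose columns $w\in[0,1]^m$ satisfy $u\cdot w<1$.

Under $\Pr'$ the size $M$ of the core is binomial with parameters $n'$ and $q\le2g\le1/2$. Given $M$, its points are independent and uniform in $\Omega_u$. So the likelihood ratio of the core with respect to the Poisson process is

$$\frac{\Pr({\rm Po}(n'(1-q))=n'-M)}{\Pr({\rm Po}(n')=n')}=\frac{n'!}{(n'-M)!\,(n')^M}(1-q)^{n'-M}e^{n'q}.\tag{2.5}$$

The first form shows that this is at most $C$. The second shows that it is at least $1/2$ when $G\le n^{1/4}$ and $M\le n^{1/3}$.

Let $n_1$ be the number of items in $\mathcal K$. Given the core and $n_1$, the vector $Y$ is the sum $Y'$ of Lemma 2.3 plus a known vector of length at most $CM$.

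(a) Except with probability $Ce^{-G}$, the frame of LP is typical and at least $cn$ items lie in $\mathcal K_0$. We may therefore restrict (2.4) to typical frames and to $n_1\ge cn$. By Lemma 2.3(a), the conditional density of $x$ is at most $C|\det W_A|n^{-k/2}$. With (2.5), this bounds the restricted probability in the integrand by

$$C|\det W_A|\,n^{-k/2}P_{\mathcal B}(\mathcal E).$$

The typical $u_A$ have volume at most $C(G/n)^{k/2}$. Since $|\det W_A|\le C$, part (a) follows.

(b) Take a central frame and a core with $M\le n^{1/3}$. Then $n_1$ is binomial with parameters $n'-M$ and $|\mathcal K|/(1-q)\in[c,1-c]$. It lies within $\alpha\sqrt n$ of its mean with probability bounded below by a positive constant depending on $\alpha$.

Put $b^*=n\Psi(u^*)$. Then $b^*\le b$, with equality on $J\cup J_0$. Since $\int_{\mathcal K}w=\Psi(u^*)+O(|u-u^*|+g)$, for such $n_1$ we have

$$E(Y\mid\text{core},n_1)=b^*+O(\alpha\sqrt n+G+M).$$

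The event $\mathcal O$ holds whenever

$$Y_A=b_A-W_Ax\ \text{ with }x\in(0,1)^k,\qquad 0<b_i^*-m-Y_i<\alpha\sqrt n\quad(i\notin A).\tag{2.6}$$

All such $Y$ lie within $C(\alpha\sqrt n+G+M)$ of the conditional mean, where $C$ does not depend on $\alpha$. Fix $\alpha$ so small that Lemma 2.3(b) applies throughout (2.6) whenever $G\le\alpha\sqrt n$.

Integrate over the coordinates outside $A$. Given the core, the density of $x$ on the event $\mathcal O$ is then at least

$$cn^{-m/2}n^{(m-k)/2}=cn^{-k/2}$$

throughout $(0,1)^k$. The central pairs $(u_A,W)$ have measure at least $cn^{-k/2}$. Now (b) follows from (2.4) and (2.5), since $P_{\mathcal B}(M>n^{1/3})\le e^{-n^{1/3}}$ when $G\le n^{1/4}$.

(c) Take $A=J$, and repeat the last argument with an empty core. This has probability $(1-q)^{n'}\ge e^{-CG}$. If $G>\alpha\sqrt n$, the points of (2.6) are within $CG$ of the mean, and we use Lemma 2.3(c) at the price of another factor $e^{-CG}$.

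For an empty core $\mathcal N=1$. By Lemma 2.2, $\mathcal E_{\rm nec}$ then holds on a set of $x$ of volume at most $C(G/n)^{|J|}$. This is at most $1/2$ for small $c_0$, and (2.2) completes the proof. ∎

**3. Proof of Theorem 1.1.** We begin with the rate function. Put $\ell(z)=\log(1+e^{-z})$. For $\lambda\ge-1$ and $s>0$ define

$$\Sigma=\frac{a(\lambda)+F'(\lambda)}s,\qquad R=\frac{F(\lambda)-\lambda F'(\lambda)}s.\tag{3.1}$$

We usually omit the argument $\lambda$.

LEMMA 3.1. *Let $\kappa>0$. The function $I_\kappa$ is continuous, vanishes at $t_\kappa$, and is strictly monotone on each side of $t_\kappa$. For $0<t\ne t_\kappa$, let $\lambda$ attain the maximum in* (1.4) *and put $s=\sqrt{a/t}$. Then $\lambda$ has the sign of $t-t_\kappa$, and*

$$I_\kappa(t)=R+\kappa-\Sigma,\qquad\Sigma\le\kappa,\qquad\text{with }\Sigma=\kappa\text{ if }\lambda>-1.$$

PROOF. The formula

$$a(\lambda)=\int_0^\infty\int_0^{\ell(z)}e^{-\lambda y}\,dy\,dz$$

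shows that $a$ is smooth, positive and decreasing. For $\lambda\ge1$ we have $F(\lambda)\le\int_0^\infty\min\{1,\lambda e^{-z}\}\,dz=1+\log\lambda$, so the maximum is attained.

Since $2\sqrt{t_\kappa a(0)}=\kappa$ and $a$ is decreasing, the expression in (1.4) can be positive only if $\lambda$ has the sign of $t-t_\kappa$. It is positive for small $\lambda$ of that sign. Also $I_\kappa$ is a finite supremum of affine functions of $\sqrt t$, and hence is convex and continuous in $\sqrt t$. This proves the first assertions.

With $s=\sqrt{a/t}$, the expression in (1.4) has derivative $\Sigma-\kappa$ in $\lambda$. Its value is $2F/s-\lambda\kappa=R+\lambda(\Sigma-\kappa)$. At a maximum, either $\Sigma=\kappa$, or $\lambda=-1$ and $\Sigma\le\kappa$. ∎

The next lemma constructs repairs, and is proved in Appendix 1. Informally, the possible vectors are divided into $N$ cells. Each cell is processed in $H$ rounds, and in round $h$ we collect $r_h$ items, of which $d$ will eventually be flipped. A gamma variable always has scale one.

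LEMMA 3.2. *Let $0<\epsilon\le1/4$ and let $d$ be a positive integer. There are an integer $N$ and positive numbers $K_0,C_1,\eta$, depending only on $\epsilon,d,m,\beta$, for which the following holds when $n$ is large and $G\le\eta n$.*

*Let $\mathcal B$ be typical. Let $r_1,\dots,r_H$ be positive integers such that*

$$\mu_h:=2^{-m}(1-\epsilon)^d\binom{r_h}d\ge1\quad(1\le h\le H),\qquad K:=NdH\ge K_0.$$

*Put $K_h=Nd(H-h+1)$ and $\Lambda=|\Pi_u|\prod_h\mu_h^N$. Let $\gamma_h,\gamma',\gamma''$ be independent gamma variables of shapes $Nr_h$, $\epsilon K$ and $1$ respectively, and set*

$$\Xi_0=\sum_{h=1}^HK_h\gamma_h,\qquad\Xi=\frac{\Xi_0}{1-\epsilon}+\epsilon K\gamma'+\frac{C_1\gamma''}{\min\{1,\Lambda\}}.$$

*Then $P_{\mathcal B}(\mathcal E_{\rm suf})\ge\Pr(\Xi\le G-3m)$.*

We now choose the $r_h$. With $\lambda$ and $s$ fixed, we write $o_\epsilon$ for a quantity satisfying $\lim_{\epsilon\to0}\limsup_{n\to\infty}|o_\epsilon|=0$.

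LEMMA 3.3. *Fix $s>0$ and $\lambda\ge-1$ with $\lambda\ne0$, and let $y_0=(1-2^{-\lambda})/(\lambda s)$. For small $\epsilon$, $d=\lceil1/\epsilon\rceil$ and large $n$, there is a choice of $r_1,\dots,r_H$ allowed in Lemma 3.2 such that $K\le y_0L$ and*

(a) $\prod_h\mu_h^N\ge n^{\Sigma-o_\epsilon}$;

(b) $E\exp(\lambda s\,\Xi_0/L)=n^{\lambda F'/s+o_\epsilon}$;

(c) *if $\lambda<0$, then $\Pr\bigl(\Xi_0\le(a/s^2+o_\epsilon)L^2\bigr)\ge n^{-R-o_\epsilon}$.*

PROOF. For $z\ge0$ put

$$f=e^{-\lambda\ell(sz)},\qquad y=\frac{1-f}{\lambda s},\qquad\phi=1+e^{sz}.$$

Then $dy/dz=-f/\phi$, and $y$ decreases from $y_0$ to $0$. We may therefore regard $\phi\ge2$ as a decreasing function of $y\in(0,y_0]$. It satisfies $y\phi(y)\to1/s$ as $y\to0$.

Let $\psi(\phi)=\phi\log\phi-(\phi-1)\log(\phi-1)$. This is increasing in $\phi$, and $\psi(\phi)=sz+\phi\,\ell(sz)$. Using $1-\lambda sy=f$ and changing variables, we obtain

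$$\int_0^{y_0}\frac{y\,\phi}{1-\lambda sy}\,dy=\int_0^\infty y\,dz=\frac a{s^2},\tag{3.2}$$

$$-\int_0^{y_0}\phi\log(1-\lambda sy)\,dy=\lambda\int_0^\infty\ell(sz)f\,dz=\frac{\lambda F'}s,\tag{3.3}$$

$$\int_0^{y_0}\psi(\phi)\,dy=s\int_0^\infty y\,dz+\int_0^\infty\ell(sz)f\,dz=\Sigma.\tag{3.4}$$

The first two integrands are bounded and continuous in $y$. The third is monotone and integrable.

Take

$$H=\lfloor y_0L/(Nd)\rfloor,\qquad y_h=K_h/L,\qquad r_h=\lceil d\,\phi(y_h)\rceil.$$

Then $K\to\infty$. Also $\binom{r_h}d\ge\binom{2d}{d}\ge2^d$, so $\mu_h\ge1$ for small $\epsilon$. The points $y_h$ have spacing $Nd/L\to0$, so sums over $h$ are Riemann sums.

Stirling's formula gives $\log\binom rd\ge d\,\psi(r/d)-\frac12\log(8d)$ for $r>d$. Hence $\log\mu_h\ge d\,(\psi(\phi(y_h))-o_\epsilon)$, uniformly in $h$, and (a) follows from (3.4).

The expectation in (b) equals $\prod_h(1-\lambda sy_h)^{-Nr_h}$. Since $r_h/d=\phi(y_h)+O(1/d)$, part (b) follows from (3.3).

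For (c), reweight the distribution by $\exp(\lambda s\Xi_0/L)$. The $\gamma_h$ remain independent, and each is rescaled by the factor $1/(1-\lambda sy_h)\le1$. By (3.2), $\Xi_0$ now has mean $(a/s^2+o_\epsilon)L^2$. Its variance is at most $L^2\sum_hy_h^2Nr_h=O(L^3)$. So $\Xi_0=(a/s^2+o_\epsilon)L^2$ with reweighted probability tending to one. By (b), this event has original probability $n^{\lambda F'/s-\lambda a/s+o_\epsilon}=n^{-R+o_\epsilon}$. ∎

For bounds in the other direction we use (P1). Over the points $\tau$ of the dominating process put $Z=\prod(1+e^{-s\tau/L})$. Expanding the product, and using the exponential formula for a Poisson process, we get

$$\mathcal N\le e^{sG/L}Z,\qquad EZ^{-\lambda}=\exp\bigl(-\varrho LF(\lambda)/s\bigr).\tag{3.5}$$

We now prove the four inequalities that make up the theorem. In each, $G$ is a constant times $L^2$. Thus $\varrho=1+o(1)$, the factors in Lemma 2.4 are $n^{o(1)}$, and its additive errors are smaller than every power of $n$. All estimates are uniform over the frames concerned. At $t=t_\kappa$ the upper bounds are trivial.

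*Upper tail, upper bound.* Let $\kappa=\kappa_+$, $t>t_\kappa$ and $G=tL^2$. Take $\lambda>0$ from Lemma 3.1. Choose $s$ slightly smaller than $\sqrt{a/t}$, so that $\Sigma>\kappa$. By (2.3) and Lemma 3.3(a), $\Lambda\ge1$ when $\epsilon$ is small and $n$ is large.

Put $\theta=(1-\epsilon)\lambda s/L$. Since $K\le y_0L$,

$$Ee^{\theta\epsilon K\gamma'}=(1-\theta\epsilon K)^{-\epsilon K}=n^{o_\epsilon},\qquad Ee^{\theta C_1\gamma''}\to1.$$

Lemmas 3.2 and 3.3(b) and Markov's inequality give

$$1-P_{\mathcal B}(\mathcal E_{\rm suf})\le e^{-\theta(G-3m)}Ee^{\theta\Xi}=n^{-\lambda st+\lambda F'/s+o_\epsilon}.$$

Apply (2.2) and Lemma 2.4(a). Then let $\epsilon\to0$ and $s\uparrow\sqrt{a/t}$. The exponent tends to $-R=-I_\kappa(t)$.

*Upper tail, lower bound.* Let $\kappa=\kappa_+$, $t_\kappa\le t'<t$ and $G=t'L^2$. Take $\lambda>0$ and $s$ from Lemma 3.1 for the value $t$. Use central frames with $A=J\cup J_0$. For these, Lemma 2.2 gives

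$$P_{\mathcal B}(\mathcal E_{\rm nec}\mid\text{core})\le CG^mn^{-\kappa_+}\mathcal N.\tag{3.6}$$

Reweight the dominating process by $Z^{-\lambda}$. Differentiating (3.5) shows that $\log Z$ then has mean $\varrho LF'/s$ and variance $O(L)$. Hence the event $\log Z=(F'/s+o(1))L$ has original probability

$$n^{(\lambda F'-F)/s+o(1)}=n^{-I_\kappa(t)+o(1)}.$$

Since $st+F'/s=\Sigma=\kappa$, on this event we have

$$\mathcal N\le n^{st'+F'/s+o(1)}=n^{\kappa-s(t-t')+o(1)},$$

and the right side of (3.6) tends to zero. By (2.2) and Lemma 2.4(b),

$$\Pr(\Delta>t'L^2)\ge n^{-I_\kappa(t)-o(1)}.$$

Letting $t\downarrow t'$ completes the proof of (a).

*Lower tail, upper bound.* Let $\kappa=\kappa_-$, $t<t_\kappa$ and $G=tL^2$. Take $\lambda\in[-1,0)$ and $s$ from Lemma 3.1. For typical frames, Lemma 2.2 gives

$$|\det W_A|\,P_{\mathcal B}(\mathcal E_{\rm nec})\le C\,E\min\{1,(G/n)^\kappa\mathcal N\}\le C\,E\bigl((G/n)^\kappa\mathcal N\bigr)^{-\lambda}.$$

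By (3.5) this is at most

$$n^{\lambda\kappa-\lambda st-F/s+o(1)}=n^{\lambda\kappa-2F/s+o(1)}=n^{-I_\kappa(t)+o(1)}.$$

Now apply (2.2) and Lemma 2.4(a).

*Lower tail, lower bound.* Let $\kappa=\kappa_-$, $0<t<t'\le t_\kappa$ and $G=t'L^2$. Take $\lambda<0$ and $s$ from Lemma 3.1 for the value $t$. Use central frames with $A=J$. By (2.3) and Lemma 3.3(a),

$$\min\{1,\Lambda\}\ge n^{\Sigma-\kappa-o_\epsilon}.$$

Consider the three independent events

$$\Xi_0\le(t+o_\epsilon)L^2,\qquad\gamma'\le2\epsilon K,\qquad\gamma''\le\min\{1,\Lambda\}.$$

Their probabilities are at least $n^{-R-o_\epsilon}$, $1/2$ and $\frac12\min\{1,\Lambda\}$ respectively. For small $\epsilon$ and large $n$ they together imply $\Xi\le G-3m$. Lemma 3.2, (2.2) and Lemma 2.4(b) therefore give

$$\Pr(\Delta\le t'L^2)\ge n^{-(R+\kappa-\Sigma)-o_\epsilon}=n^{-I_\kappa(t)-o_\epsilon}.$$

Letting $\epsilon\to0$ and $t\uparrow t'$ completes the proof of (b). ∎

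**4. Proof of Theorem 1.2.** In this section $G=tL^2$ and $\kappa=\kappa_+\ge1$. We may assume $4^{m+1}\le t\le n$.

*Upper bounds.* Apply Lemma 3.2 with $d=1$ and every $r_h=\lceil t\rceil$. Then $K=NH$ and

$$\mu_h\ge2^{-m-1}t\ge\sqrt t.$$

Suppose that $\Lambda\ge1$ and $K\ge\max\{K_0,C_1\}$. Then $\Xi\le K\gamma/(1-\epsilon)$, where $\gamma$ is a gamma variable of shape $K\lceil t\rceil+\epsilon K+1\le2Kt$. Since $Ee^{(1-\epsilon)\gamma}\le\epsilon^{-2Kt}$, every typical frame satisfies

$$1-P_{\mathcal B}(\mathcal E_{\rm suf})\le\exp\Bigl(-(1-\epsilon)^2\,\frac{G-3m}K+2Kt\log\frac1\epsilon\Bigr).\tag{4.1}$$

For (a), take $\epsilon=1/4$ and $C_2=\max\{N,K_0,C_1,2m+2\}$. Since $L/\log t\ge1$, there is a multiple $K$ of $N$ with

$$C_2L/\log t\le K\le2C_2L/\log t.$$

By (2.3), $\Lambda\ge cn^{-m}t^{K/2}\ge1$. The exponent in (4.1) is at most $-ctL\log t+CtL/\log t$. In Lemma 2.4(a) we have $G^{m/2}\le n^m$ and $e^{-G}\le n^{-t\log t}$. With (2.2), this proves the upper bound in (a) when $t_0$ is large.

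For (b), fix any $\epsilon\in(0,1/4]$. Now $G=n^{o(1)}$, so (2.3) gives $|\Pi_u|\ge n^{-\kappa-o(1)}$. We can therefore ensure $\Lambda\ge1$ with

$$K=(1+o(1))\,\kappa L/\log t\to\infty.$$

The exponent in (4.1) becomes $-\bigl((1-\epsilon)^2+o(1)\bigr)tL\log t/\kappa$. The term $e^{-G}$ in Lemma 2.4(a) is negligible, because $\log t=o(L)$. Now let $\epsilon\to0$.

*Lower bounds.* If $G>n^{1/(8m)}$, then $\log t\ge L/(9m)$. In this case Lemma 2.4(c) gives

$$\Pr(\Delta>G)\ge e^{-CG}\ge n^{-9mCt\log t}.$$

So assume $G\le n^{1/(8m)}$. Then $\varrho=1+o(1)$. Use central frames with $A=J\cup J_0$. For fixed $0<\epsilon\le1/2$ put

$$\tau_0=(1+\epsilon)\,tL\log t/\kappa,\qquad\theta=(1-\epsilon/2)\,\kappa/(tL).$$

These satisfy $\theta\tau_0\ge(1+\epsilon/4)\log t$ and $1/\theta\le2tL$.

The dominating process in (P1) has no point in $[0,\tau_0]$ with probability $e^{-\varrho\tau_0}$. Conditional on this event,

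$$E\mathcal N\le e^{\theta G}\,E\prod(1+e^{-\theta\tau})=\exp\bigl(\theta G+\varrho e^{-\theta\tau_0}/\theta\bigr)\le n^{(1-\epsilon/2)\kappa+4t^{-\epsilon/4}}.$$

By (3.6), the conditional probability of $\mathcal E_{\rm nec}$ is at most

$$CG^mn^{-\epsilon\kappa/2+4t^{-\epsilon/4}}.$$

For (a), take $\epsilon=1/2$. Since $G^m\le n^{1/8}$, this bound tends to zero when $t_0$ is large. Under the hypotheses of (b) it tends to zero for every fixed $\epsilon$. In both cases (2.2) and Lemma 2.4(b) give

$$\Pr(\Delta>G)\ge ce^{-\varrho\tau_0}-e^{-n^{1/3}}.$$

The last term is negligible, because $\tau_0\le2G\le2n^{1/8}$. This proves the lower bound in (a). Letting $\epsilon\to0$ proves the lower bound in (b). ∎

**Appendix 1.**

PROOF OF LEMMA 3.2. We fix $x$ and construct a set $T$ with $Wx-v(T)\in\Pi_u$ and $\tau(T)\le\Xi$.

*The cells.* Choose a cube

$$Q_0=w_0+[-3\sigma,3\sigma]^m\subset D,\qquad|Q_0|\le\epsilon\rho/8,\quad\sigma\le1.$$

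Then choose

$$\delta\le\min\{\sigma/d,\ \epsilon\sigma^{m+1}/8\}.$$

The *cells* are the closed cubes of the grid $\delta\mathbb Z^m$ that lie in $D\setminus Q_0$, together with their negatives. Let $N$ be their number. We take $\delta$ small enough that $N\delta^m\ge2\rho(1-\epsilon/4)$. Put $\nu=\epsilon^2\delta^m/(2d)$.

By (P2), when $\eta$ is small the core contains a Poisson process of intensity $\iota$ on $[0,G]$ times the union of the cells and $\pm Q_0$. Continue this process independently to all $\tau\ge0$. A set of total cost at most $G$ uses none of the added points. For large $n$ we have $\iota\ge(1-\epsilon/4)/(2\rho)$, so

$$\iota\ge1/4,\qquad\iota\delta^m\ge(1-\epsilon/2)/N.\tag{A1}$$

We regard cost as time. The cells and the region $Q_0\cup-Q_0$ carry independent processes, each with its own clock starting at zero. We repeatedly specify a set $Q$ of vectors, depending on earlier choices, and take the next point whose vector lies in $Q$. By the strong Markov property, the waiting time multiplied by $\iota|Q|$ is a standard exponential variable independent of all that has gone before.

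We maintain a set $U$ and a centre $y$ with $U\subseteq y+[-\sigma,\sigma]^m$. Every point of $U$ will lie in $\Pi_u+v(T)$ for some $T$ containing exactly $d$ points from each completed round. Initially $U=\sigma\Pi_u$ and $y=0$. The cells are treated one after another, and in each we perform rounds $h=1,\dots,H$.

*One round.* We take $r_h$ points from the current cell. At any stage of the round, and for $0\le j\le d$, let $U_j$ be the union of the sets $U+v(T')$ over all $j$-element sets $T'$ of points taken so far in this round. In particular $U_0=U$.

Call a vector $v$ *acceptable* if

$$|U_j\cap(U_{j-1}+v)|\le\epsilon|U_{j-1}|\qquad\text{for every }1\le j\le d\text{ with }|U_j|\le\nu.$$

By Fubini's theorem,

$$\int_{\mathbb R^m}|U_j\cap(U_{j-1}+v)|\,dv=|U_j|\,|U_{j-1}|.$$

So the unacceptable vectors have volume at most $d\nu/\epsilon=\epsilon\delta^m/2$. By (A1), the cell contains a set $Q$ of acceptable vectors with $\iota|Q|=(1-\epsilon)/N$. We take the next point whose vector lies in $Q$.

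We claim that after $i$ points have been taken,

$$|U_j|\ge\min\Bigl\{\nu,\ (1-\epsilon)^j\binom ij|U|\Bigr\}.\tag{A2}$$

This is clear when $i=0$ or $j=0$. Taking a new point $v$ replaces $U_j$ by $U_j\cup(U_{j-1}+v)$. If either of these two sets has volume at least $\nu$, so does their union. Otherwise the union has volume at least $|U_j|+(1-\epsilon)|U_{j-1}|$, and (A2) follows from Pascal's rule.

Let $w$ be the centre of the cell. At the end of the round, $U_d$ lies in the cube with centre $y+dw$ and half-side $\sigma+d\delta/2$. This cube is covered by the $2^m$ cubes of half-side $\sigma$ with centres in $y+dw+\{\pm d\delta/2\}^m$. Choose one of them that contains the largest part of $U_d$. Let that part be the new $U$, and let the centre of the chosen cube be the new $y$. By (A2), the volume of the new $U$ is at least

$$\min\{2^{-m}\nu,\ \mu_h|U|\}.$$

*After all the rounds.* Since every $\mu_h\ge1$, induction gives

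$$|U|\ge\min\{2^{-m}\nu,\ \sigma^m\Lambda\}.\tag{A3}$$

The contributions $dw$ of opposite cells cancel, so $\|y\|_\infty\le K\delta/2$.

A point taken in round $h$ costs at most the total duration of rounds $1,\dots,h$ in its cell. So in the cost of any admissible $T$, the duration of round $h$ is counted at most $d(H-h+1)$ times. Summed over the cells, the durations of round $h$ equal $N\gamma_h/(1-\epsilon)$, where the $\gamma_h$ are independent gamma variables of shapes $Nr_h$. Hence every admissible $T$ has

$$\tau(T)\le\Xi_0/(1-\epsilon).\tag{A4}$$

*Moving to the target.* We now use the process on $Q_0\cup-Q_0$. Put $y^\dagger=Wx-w_0$, so that

$$\|y^\dagger-y\|_\infty\le K\delta/2+m+1.$$

A *move* is as follows. Let $e$ be $y^\dagger-y$ with each coordinate truncated to $[-2\sigma,2\sigma]$. Take the next point with vector in $w_0+e+[-\sigma/2,\sigma/2]^m$, and then the next with vector in $-w_0+[-\sigma/2,\sigma/2]^m$. Add both points to every admissible $T$, and translate $U$ and $y$ by the sum of their vectors.

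This sum differs from $e$ by at most $\sigma$ in each coordinate. So a move either reduces $\|y^\dagger-y\|_\infty$ by at least $\sigma$ or leaves it at most $\sigma$. After

$$M=\lceil(K\delta/2+m+1)/\sigma\rceil$$

moves we therefore have

$$Wx-U\subseteq w_0+[-2\sigma,2\sigma]^m\subset Q_0.$$

Finally, take the next point whose vector $v$ lies in $Wx-U$. Then $Wx-v\in U$. Adding this point to a suitable admissible set gives a set $T$ with $Wx-v(T)\in\Pi_u$.

It remains to bound the cost of these last $2M+1$ points. By (A1), the moves take total time at most $4\sigma^{-m}\gamma$, where $\gamma$ is gamma of shape $2M$. The final wait is at most $4\gamma''/|U|$, where $\gamma''$ is standard exponential. These two variables and the $\gamma_h$ are independent. The extra cost is thus at most

$$4\sigma^{-m}(2M+1)\,\gamma+4\gamma''/|U|.$$

By the choice of $\delta$, we have $4\sigma^{-m}(2M+1)\le\epsilon K$ when $K\ge K_0$ and $K_0$ is large enough. In particular $2M\le\epsilon K$, so $\gamma$ may be bounded by a gamma variable $\gamma'$ of shape $\epsilon K$, still independent of the others. Put $C_1=4\max\{2^m/\nu,\sigma^{-m}\}$. Then (A3) and (A4) give $\tau(T)\le\Xi$. ∎
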